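\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\id}{id}
\newcommand{\norm}[2][]{\|{#2}\|_{#1}}
\newcommand{\scp}[2]{\langle{#1},\, {#2}\rangle}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\bigO}{\mathcal{O}}

\title{Acceleration and stalling of steepest descent with a fixed
  relaxation factor, with an application to $\ell^1$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Steepest descent is often much faster if the exact line search step
  is multiplied by a fixed factor $\gamma\in(0,1)$. On quadratic
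  problems $\gamma=1/2$ gives Polyak's step size and, up to a shift,
  the local form of the conditional gradient inner loop of the
  projection proximal-point algorithm for $\ell^1$-minimization. We ask
  whether this deterministic iteration needs, from typical starting
  points, about $\sqrt\kappa$ or about $\kappa$ steps, where $\kappa$
  is the condition number.

  Suppose that the spectrum consists of one large eigenvalue and a
  cluster of bounded ratio. For every $\gamma$ we prove, in Hilbert
  space, that $\bigO(\sqrt\kappa\log(1/\varepsilon))$ steps give
  accuracy $\varepsilon$ from most starting directions, as long as
  $1\ll\log(1/\varepsilon)\ll\kappa^{1/4}$. Some limit on the accuracy
  is necessary: for every $\gamma$ there are arbitrarily large $\kappa$
  for which almost every orbit in the plane is asymptotically
  unaccelerated. For $\gamma=1/2$, a suitably placed second large
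  eigenvalue prevents acceleration from the first step on. This happens
  on an open set of starting directions and persists under small
  relative errors, uniformly in $\kappa$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $K$ be a bounded linear operator from $\ell^2$ into a Hilbert space,
let $g$ be given data and $\alpha>0$. To minimize
$\frac12\norm{Ku-g}^2+\alpha\norm[1]{u}$, the projection proximal-point
algorithm of Lorenz~\cite{lorenz}, which builds on~\cite{solodov},
approximately solves a sequence of subproblems
\begin{equation}
  \label{eq:sub}
  \min_{y\in\ell^2}\ \tfrac12\norm{Ky-g}^2+\alpha\norm[1]{y}
  +\tfrac{\mu}{2}\norm{y-u}^2 ,
\end{equation}
where $u$ is the current outer iterate. Two inner solvers are compared
in~\cite{lorenz}: damped soft-thresholding and the generalized
conditional gradient method of~\cite{blm}. The second one is markedly
better in the experiments, and the convergence theory does not say why.

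Our starting point is that, once the signs of the iterates have settled,
this method is steepest descent with about \emph{half} of the exact line
search step. This links it to an older question. Exact line search on a
quadratic falls into a two-cycle of directions and is slow
\cite{akaike,pwz2}. Shortening each step by a fixed factor
$\gamma\in(0,1)$ can make the directions chaotic and often speeds up the
method considerably. Does this change the order of the iteration count
from $\kappa$ to $\sqrt\kappa$, at least for typical starting points?

The closest earlier work is the following. Pronzato, Wynn and
Zhigljavsky studied fixed relaxation as a dynamical system and found
periodic attractors, period doubling and improved rates, see
\cite[Chapter~7]{pwz1} and \cite[Remark~3]{pwz2}. Van den Doel and
Ascher~\cite{doel} related speed to chaos by numerical experiments, and
Raydan and Svaiter~\cite{raydan} proposed random relaxation. For Polyak's
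step size~\cite{polyak}, He, Gao, Jiang, Udell and Zhang~\cite{he}
constructed a slow orbit in the plane and showed that it is unstable.
They suggest that rounding errors let the method escape its worst case.
Provable acceleration of gradient descent is known for other rules, for
example for Chebyshev steps~\cite{young} and random arcsine
steps~\cite{altschuler}, which use bounds on the spectrum, and for cyclic
steepest descent in finite dimensions~\cite{gu}. For a fixed relaxation
factor we know neither an earlier bound of order $\sqrt\kappa$ nor a
stable obstruction to one.

We provide both. The iteration itself is deterministic throughout.
\begin{enumerate}
\item If the spectrum lies in $[1/\kappa,\Lambda/\kappa]\cup\{1\}$ with
  fixed $\Lambda$, every $\gamma\in(0,1)$ accelerates. For
  $\sqrt\kappa\ll N\ll\kappa^{3/4}$ and most starting directions, $N$
  steps reduce the error by a factor $\exp(-cN/\sqrt\kappa)$. The
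  constants do not depend on the dimension (Theorem~\ref{thm:acc}).
\item No $\gamma\in(0,1)$ gives such a bound for all times and all
  $\kappa$. For an unbounded open set of $\kappa$, almost every orbit in
  the plane has essentially the asymptotic rate $(\kappa-1)/(\kappa+1)$
  (Theorem~\ref{thm:windows}).
\item For $\gamma=1/2$ and a second large eigenvalue near $0.81866$,
  there is an attracting cycle of bounded steps. An open set of starting
  directions needs a number of steps of order $\kappa$, also in the
  presence of small errors, and this set does not shrink as
  $\kappa\to\infty$ (Theorem~\ref{thm:trap}). Hence the escape mechanism
  of~\cite{he} can fail in dimension three.
\end{enumerate}
We do not determine the behavior for a general spectrum, and we do not
claim that the examples of~\cite{lorenz} satisfy our assumptions.

Section~\ref{sec:relaxed} introduces the iteration and derives it
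from~\eqref{eq:sub}. Section~\ref{sec:one} treats one large eigenvalue
and Section~\ref{sec:two} treats two. Section~\ref{sec:full} returns to
$\ell^1$-minimization, and Section~\ref{sec:conclusion} lists what
remains open.

\section{Relaxed steepest descent}
\label{sec:relaxed}

We first describe the iteration for a general quadratic problem and then
show how it arises in the inner loop.

\subsection{The iteration for general quadratic problems}

Let $A$ be a self-adjoint operator on a real Hilbert space $H$ with
spectrum in $[a,1]$, where $a=1/\kappa>0$. For $\gamma\in(0,1)$ and a
shift $\mu\geq0$ we consider
\begin{equation}
  \label{eq:iter}
  r^{k+1}=(\id-h_kA)r^k,\qquad h_k=\frac{\gamma}{m_k-\mu},\qquad
  m_k=\frac{\scp{Ar^k}{r^k}}{\norm{r^k}^2},
\end{equation}
and we measure the error by $E_k=\scp{A^{-1}r^k}{r^k}$.

\begin{remark}[Line search and Polyak's step size]
  Let $f(y)=\frac12\scp{A(y-\bar y)}{y-\bar y}$, $\mu=0$ and
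  $y^{k+1}=y^k-h_k\nabla f(y^k)$. With $r^k=\nabla f(y^k)$, the step
  $h_k$ in~\eqref{eq:iter} is $\gamma$ times the exact line search step,
  and $E_k=2f(y^k)$. With $r^k=A^{1/2}(y^k-\bar y)$ and $\gamma=1/2$ it
  is Polyak's step $f(y^k)/\norm{\nabla f(y^k)}^2$, and
  $E_k=\norm{y^k-\bar y}^2$. Our theorems apply to both methods.
\end{remark}

\begin{lemma}
  \label{lem:descent}
  If $0\leq\mu\leq(1-\gamma)a/2$, then
  \[
  h_km_k\leq\frac{2\gamma}{1+\gamma}<1\qquad\text{and}\qquad
  E_{k+1}\leq\Bigl(1-\frac{\gamma a}{m_k}\Bigr)E_k .
  \]
\end{lemma}
\begin{proof}
  The first claim follows from $m_k\geq a$. It gives
  $E_{k+1}=E_k-h_k(2-h_km_k)\norm{r^k}^2\leq E_k-h_k\norm{r^k}^2$. Now
  use $h_k\geq\gamma/m_k$ and $\norm{r^k}^2\geq aE_k$.
\end{proof}

\subsection{The iteration for $\ell^1$-minimization}

Put $\Phi(y)=\alpha\norm[1]{y}+\frac\mu2\norm{y-u}^2$ with $\mu>0$ and
let $S_\alpha$ denote soft-thresholding. One step of the generalized
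conditional gradient method for~\eqref{eq:sub}, as stated in
\cite[Algorithm~3]{lorenz}, is $y^+=y+s(w-y)$ with
\begin{equation}
  \label{eq:gcg}
  \begin{aligned}
    w&=\tfrac1\mu S_\alpha\bigl(\mu u-K^*(Ky-g)\bigr),\\
    s&=\min\Bigl\{1,\
    \frac{\Phi(y)-\Phi(w)+\scp{Ky-g}{K(y-w)}}{\norm{K(y-w)}^2}\Bigr\}.
  \end{aligned}
\end{equation}
Let $\bar y$ solve~\eqref{eq:sub}, let $I$ be its support, which is
finite, and let $K_I$ be the restriction of $K$ to sequences supported in
$I$. We call $\bar y$ \emph{nondegenerate} if
$|\mu u-K^*(K\bar y-g)|_i<\alpha$ for all $i\notin I$.

\begin{lemma}
  \label{lem:gcg}
  Let $\bar y$ be nondegenerate and put $A=K_I^*K_I+\mu\id$. If $y^0$ is
  supported in $I$ and close enough to $\bar y$, then all iterates
  of~\eqref{eq:gcg} have the signs of $\bar y$. The vectors
  $r^k=A(y^k-\bar y)$ obey
  \[
  y^{k+1}=y^k-h_kr^k,\qquad
  h_k=\min\Bigl\{\frac1\mu,\ \frac{1}{2(m_k-\mu)}\Bigr\},
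  \]
  and the objective at $y^k$ exceeds its minimum by $E_k/2$.
\end{lemma}
\begin{proof}
  Since $\mu u-K^*(K\bar y-g)\in\ell^2$, the strict inequalities hold
  with a uniform gap. So if $y$ is supported in $I$ and close to
  $\bar y$, both $y$ and $w$ have the signs of $\bar y$. On the set of
  such sequences the objective is quadratic with Hessian $A$, and
  $\mu(y-w)$ is its gradient $r=A(y-\bar y)$. On the same set
  $\scp{K^*(Ky-g)}{\cdot}+\Phi$ is quadratic with Hessian $\mu\id$ and
  minimizer $w$. Hence the numerator in~\eqref{eq:gcg} equals
  $\frac\mu2\norm{y-w}^2$, which gives the formula for $h=s/\mu$.

  The step $s$ minimizes over $[0,1]$ the upper bound for the objective
  that comes from the convexity of $\Phi$. Thus the objective does not
  increase, and by strong convexity the iterates stay close to $\bar y$.
\end{proof}

After dividing $A$ and $\mu$ by $\norm{A}$, this is~\eqref{eq:iter} with
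$\gamma=1/2$ whenever the bound $1/\mu$ is inactive. That is always the
case under the assumption of Lemma~\ref{lem:descent}.

\section{Spectra with one large eigenvalue}
\label{sec:one}

In this section we fix $\gamma\in(0,1)$ and $\Lambda\geq1$ and assume
\begin{equation}
  \label{eq:ass}
  \begin{gathered}
    H=H_0\oplus H_1\ \text{orthogonally, with $A$-invariant }H_0,H_1\neq\{0\},\\
    a\leq A|_{H_0}\leq\Lambda a<1,\qquad A|_{H_1}=\id,\qquad
    0\leq\mu\leq\tfrac{1-\gamma}{2}a .
  \end{gathered}
\end{equation}
All constants, including those in $\bigO$ and $\asymp$, depend only on
$\gamma$ and $\Lambda$. In the lemmas $a$ is assumed to be small enough.

The mechanism is as follows. The angle between $r^k$ and $H_0$ moves
under a map which is expanding, except at angles of order $\sqrt a$. So
it visits these angles about once in $1/\sqrt a$ steps, and each visit
reduces $E_k$ by a fixed factor. The difficulty is that the map has a
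critical point in just this region. We treat it by inducing, as
in~\cite{jakobson}, and by following admissible curves, as
in~\cite{viana}.

\subsection{The normalized iteration}

For $r=r_0+r_1\in H_0\oplus H_1$ with $r_0\neq0$ put
\[
x=\frac{\norm{r_1}}{\norm{r_0}},\qquad \psi=\frac{r_0}{\norm{r_0}},\qquad
\omega=\scp{A\psi}{\psi},\qquad V=\norm{A\psi-\omega\psi}^2 .
\]
Then $m=(x^2+\omega)/(1+x^2)$, and one step of~\eqref{eq:iter} reads
\begin{equation}
  \label{eq:map}
  x^+=\frac{x\,|b_1x^2-b_2|}{\sqrt{(b_3x^2+b_4)^2+\gamma^2(1+x^2)^2V}},
  \qquad
  \psi^+=\frac{(\id-hA)\psi}{\norm{(\id-hA)\psi}},
\end{equation}
where
\[
b_1=1-\gamma-\mu,\quad b_2=\gamma+\mu-\omega,\quad
b_3=1-\mu-\gamma\omega,\quad b_4=(1-\gamma)\omega-\mu .
\]
Note that $b_4\asymp a$ and $V=\bigO(a^2)$. By Lemma~\ref{lem:descent} we
have $\norm{(\id-hA)\psi}\geq1-h\omega\geq\frac{1-\gamma}{1+\gamma}$.

For $a=0$ the first formula becomes $x^+=|R_0(x)|$, where
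$R_0(x)=(1-\gamma)x-\gamma/x$ is a generalized Boole transformation. In
the angle $\theta=\arctan x$ its derivative is
\begin{equation}
  \label{eq:expand}
  \frac{(1-\gamma)x^2+\gamma}{(1-\gamma)^2x^2+\gamma^2}
  \geq\frac{1}{\max\{\gamma,1-\gamma\}}>1 .
\end{equation}
Let $\hat x=\sqrt{\gamma/(1-\gamma)}$ be the positive zero of $R_0$.
From~\eqref{eq:map} we read off
\begin{align}
  \psi^+&=\psi+\bigO\Bigl(\frac{a(1+x^2)}{a+x^2}\Bigr), &&x>0,
  \label{eq:e1}\\
  \log x^+&=\log R_0(x)+\bigO(a), &&x\geq2\hat x, \label{eq:e2}\\
  \log x^+&=\log(\gamma x)-\tfrac12\log\bigl((x^2+b_4)^2+\gamma^2V\bigr)
  +\bigO(a+x^2), &&x\leq\hat x/2. \label{eq:e3}
\end{align}
These error bounds also hold for all partial derivatives of order at most
two in $\log x$ and $\psi$. (To differentiate in $\psi$, extend $x^+$ and
$\psi^+$ homogeneously of degree zero and one.) On compact subsets of
$(0,\infty)$, the expression for $x^+$ without the modulus is
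$R_0(x)+\bigO(a)$ in the same sense.

Put $x_0(\psi)=\sqrt{b_2/b_1}=\hat x+\bigO(a)$ and define the \emph{base}
$B=\{x\leq x_0(\psi)\}$. The surface $x=x_0(\psi)$ is mapped to $x=0$.
Outside $B$ we have $x^+\leq(b_1/b_3)x$, so $x$ decreases geometrically
until the orbit enters $B$.

\begin{lemma}
  \label{lem:fall}
  An orbit which starts outside $B$ with $x=\bigO(a^{-1/2})$ enters $B$
  after $n=\bigO(1+|\log x|)$ steps. The map
  $(\log x,\psi)\mapsto(x_n,\psi_n)$ given by these $n$ steps satisfies
  \[
  \frac{\partial x_n}{\partial\log x}\asymp1,\qquad
  \frac{\partial^2x_n}{(\partial\log x)^2}=\bigO(1).
  \]
  The other derivatives of $x_n$ of order one and two, and $\psi_n-\psi$
  with its derivatives up to order two, are $\bigO(a|\log a|)$.
\end{lemma}
\begin{proof}
  By~\eqref{eq:e1} and~\eqref{eq:e2}, a step from $x_j\geq2\hat x$ is a
  translation in $\log x$, plus a term $\bigO(x_j^{-2})$ which does not
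  involve $\psi$, plus $\bigO(a)$. Here
  $d\log R_0/d\log x\geq1$. There are boundedly many other steps, and
  they take place in a compact set on which $R_0'\geq1-\gamma$. Since
  $\sum_{j<n}x_j^{-2}=\bigO(1)$ and $na=\bigO(a|\log a|)$, the chain rule
  gives the claims.
\end{proof}

\subsection{The return map}

\begin{definition}
  An \emph{admissible curve} is a $C^2$ graph $\psi=\psi(\theta)$ in $B$,
  over an interval of angles $\theta=\arctan x$, with
  $\norm{\psi'}\leq a^{-1/3}$ and $\norm{\psi''}\leq a^{-7/8}$. It is
  \emph{full} if it joins $x=0$ to the surface $x=x_0(\psi)$.
\end{definition}

We measure lengths on such curves in $\theta$, and we regard a map between
two curves as a map of angles.

Along an admissible curve let $\chi=\log x^+$, for $x\leq\hat x/2$. Those
derivatives of the middle term of~\eqref{eq:e3} which involve $\psi$ are
$\bigO(a/(a+x^2))$, and
\[
\frac{a}{a+x^2}\bigl(xa^{-1/3}+x^2a^{-2/3}+x^2a^{-7/8}\bigr)
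=\bigO(a^{1/8}).
\]
Hence
\begin{equation}
  \label{eq:chi}
  \frac{d\chi}{d\log x}
  =\frac{b_4^2+\gamma^2V-x^4}{(x^2+b_4)^2+\gamma^2V}+\bigO(a^{1/8}+x^2).
\end{equation}
This formula may be differentiated once more in $\log x$, treating $b_4$
and $V$ as constants, with the same error bound.

Fix a constant $L$ so large that for $x\geq L\sqrt a$ the fraction
in~\eqref{eq:chi} is at most $-3/4$ and
$\norm{\partial_\psi\psi^+}\leq5/4$. Let $F$ be the first return map to
$B$. A \emph{branch} of an admissible curve is a maximal interval in
$\{x\geq L\sqrt a\}$ on which the return time is constant. The
\emph{core} of the curve consists of its points with $x\leq L\sqrt a$ and
of the branch containing $x=L\sqrt a$, if there is one. An endpoint of
the curve is \emph{free} if it lies neither on $x=0$ nor on
$x=x_0(\psi)$.

\begin{lemma}
  \label{lem:branch}
  There is $\vartheta>1$ such that on every branch the return time is
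  $\bigO(1+|\log x|)$, the image under $F$ is admissible, and
  \begin{equation}
    \label{eq:dist}
    |F'|\geq\vartheta,\qquad |F''|\leq C|F'|^2 .
  \end{equation}
  The core lies in $\{x\leq C\sqrt a\}$. A branch outside the core which
  contains no free endpoint has a full image.
\end{lemma}
\begin{proof}
  Let $\tilde\psi$ be the $\psi$-component after the return. First
  consider $L\sqrt a\leq x\leq x_1$ with a small constant $x_1$.
  By~\eqref{eq:e3} and~\eqref{eq:chi} we have $x^+\asymp1/x$,
  $|\chi'|\asymp1/x$ and $\chi''=\bigO(x^{-2})$. Lemma~\ref{lem:fall}
  and~\eqref{eq:e1} give $|F'|\asymp1/x$, $F''=\bigO(x^{-2})$ and
  \[
  \norm{\tilde\psi'}\leq\tfrac32a^{-1/3}+C/x,\qquad
  \norm{\tilde\psi''}\leq\tfrac32a^{-7/8}+C(a^{-1/3}+1/x)^2 .
  \]
  The constants do not change when $x_1$ is decreased, so we may fix
  $x_1$ such that $|F'|\geq2$. As a function of the new angle,
  $\tilde\psi$ then has derivatives bounded by $\frac34a^{-1/3}+C$ and
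  $\frac38a^{-7/8}+Ca^{-2/3}$. Thus the image is admissible.

  For $x\geq x_1$ the return consists of boundedly many steps from points
  in a compact subset of $(0,\infty)$. Along the curve, $F$ is within
  $\bigO(a^{1/8})$ in $C^2$ of a composition of branches of $|R_0|$,
  so~\eqref{eq:dist} follows from~\eqref{eq:expand}. In the new angle the
  derivatives of $\tilde\psi$ are at most
  $(1+o(1))\vartheta^{-1}a^{-1/3}$ and
  $(1+o(1))\vartheta^{-2}a^{-7/8}$, so the image is again admissible.

  In both cases, for each iterate up to the return, the derivative of
  $x_0(\psi_j)$ along the curve is negligible against that of $x_j$.
  Hence $x_j-x_0(\psi_j)$ is strictly monotone, and so the return time is
  monotone. At a common endpoint of two branches an iterate lies on
  $x=x_0(\psi)$, and the next one on $x=0$. An endpoint of the curve on
  $x=x_0(\psi)$ is mapped to $x=0$ as well. This proves the last claim.
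  Finally, since $|F'|\asymp1/x$ and the image has bounded length, $x$
  varies by a bounded factor on each branch. This gives the bound on the
  core.
\end{proof}

We will use that any composition of maps with~\eqref{eq:dist}
satisfies~\eqref{eq:dist} with $C$ replaced by $C/(1-\vartheta^{-1})$.
The next lemma restores most of an arbitrary admissible curve to full
size.

\begin{lemma}
  \label{lem:recover}
  Up to a set of length $\bigO(\sqrt a)$, every admissible curve is a
  disjoint union of intervals, each of which is mapped onto a full curve
  in $\bigO(|\log a|^2)$ steps by a map $T$ with $|T''|\leq C|T'|^2$.
\end{lemma}
\begin{proof}
  Discard the core, apply $F$ to the other branches, and stop those with
  a full image. Repeat this with the remaining images. By
  Lemma~\ref{lem:branch}, every piece that has not been stopped contains
  the image of an endpoint of the original curve. So there are at most
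  two such pieces at each stage. The cores discarded at stage $j$ have
  preimages of length $\bigO(\vartheta^{-j}\sqrt a)$. After
  $\bigO(|\log a|)$ stages the remaining pieces have preimages of length
  $\bigO(\sqrt a)$, and we discard them too. Each stage takes
  $\bigO(|\log a|)$ steps.
\end{proof}

Now we can pass through the core.

\begin{lemma}
  \label{lem:markov}
  Up to a set of length $\bigO(a^{3/4})$, every full curve is a disjoint
  union of intervals, each of which is mapped onto a full curve in
  $\tau\geq1$ steps by a map satisfying~\eqref{eq:dist}. Outside the core
  $\tau=\bigO(1+|\log x|)$, and in the core $\tau=\bigO(|\log a|^2)$.
\end{lemma}
\begin{proof}
  Outside the core this is Lemma~\ref{lem:branch}. In the core we use the
  bounded variable $z=x/\sqrt a$. There $b_4/a\asymp1$ and
  $V/a^2=\bigO(1)$ vary by $\bigO(a^{1/6})$. For fixed $b_4$ and $V$ the
  fraction in~\eqref{eq:chi} has exactly one positive zero, and this zero
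  is simple. By~\eqref{eq:chi} and its differentiated form there is
  therefore $\hat z\asymp1$ with
  \begin{equation}
    \label{eq:crit}
    \Bigl|\frac{d\chi}{d\log z}\Bigr|\asymp|z-\hat z|,\qquad
    \frac{d^2\chi}{(d\log z)^2}=\bigO(1).
  \end{equation}

  Put $\delta=a^{1/4}$ and discard the $\delta$-neighborhoods of $0$ and
  $\hat z$. Divide the rest into intervals $J$ whose length $|J|$, in
  $z$, is comparable to their distance from $\{0,\hat z\}$, with
  boundedly many intervals of each dyadic size. By~\eqref{eq:crit}, on
  $J$ we have
  \begin{equation}
    \label{eq:J}
    |\chi_z|\geq c|J|,\qquad |\chi(J)|\leq C,\qquad
    \frac{|\chi_{zz}|}{\chi_z^2}\leq\frac{C}{|\chi(J)|}.
  \end{equation}
  Moreover $x^+\asymp z/\sqrt a$, so Lemma~\ref{lem:fall} applies to the
  image. By~\eqref{eq:e1}, $\psi^+$ has bounded first and second
  derivatives in $\log z$ along the curve. As a function of $\chi$ it thus
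  has derivatives $\bigO(\delta^{-1})=\bigO(a^{-1/4})$ and
  $\bigO(\delta^{-3})=\bigO(a^{-3/4})$. By Lemma~\ref{lem:fall}, $J$
  returns to $B$ as boundedly many admissible curves. On each of them the
  angle, as a function of $\chi$, has first derivative $\asymp1$ and
  bounded second derivative.

  Apply Lemma~\ref{lem:recover} to these curves. By~\eqref{eq:J}, the
  part of $J$ which is lost has $z$-length $\bigO(\sqrt a/|J|)$. In total
  we lose $z$-length $\bigO(\delta+\sqrt a/\delta)=\bigO(a^{1/4})$, that
  is, length $\bigO(a^{3/4})$ in $\theta$.

  A surviving interval $J'\subset J$ is mapped onto a full curve by
  $T\circ\chi$, where $|T''|\leq C|T'|^2$. Consequently
  $|T'|\asymp1/|\chi(J')|\geq1/|\chi(J)|$, and~\eqref{eq:J} gives the
  second inequality of~\eqref{eq:dist} for the composition. The first one
  follows, since an interval of length $\bigO(\sqrt a)$ is mapped onto a
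  full curve with bounded distortion.
\end{proof}

\subsection{Acceleration}

\begin{theorem}
  \label{thm:acc}
  For $\gamma\in(0,1)$ and $\Lambda\geq1$ there are $c,C>0$ with the
  following property. Assume~\eqref{eq:ass}, let $\psi\in H_0$ and
  $e\in H_1$ be unit vectors, and let $r^0$ be a nonzero multiple of
  $\cos\theta\,\psi+\sin\theta\,e$ with $\theta$ uniformly distributed in
  $(0,\pi/2)$. Then the iteration~\eqref{eq:iter} satisfies, for every
  $N$,
  \[
  \PP\Bigl(E_N>e^{-cN/\sqrt\kappa}E_0\Bigr)
  \leq C\Bigl(e^{-cN/\sqrt\kappa}+N\kappa^{-3/4}\Bigr).
  \]
\end{theorem}
\begin{proof}
  By enlarging $C$ we may assume that $a$ is small and $N\geq a^{-1/2}$.
  The starting points in $B$ form a full curve. By Lemma~\ref{lem:fall},
  the other starting points, except for a set of probability
  $\bigO(\sqrt a)$, form intervals which are mapped onto full curves with
  bounded distortion in $\bigO(|\log a|)$ steps.

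  From then on we apply Lemma~\ref{lem:markov} repeatedly and call each
  application a round. The compositions satisfy~\eqref{eq:dist}
  uniformly. Hence, given the intervals used in the earlier rounds, the
  current angle has a density on a full curve which is bounded above and
  below. Conditionally on the past, a round therefore has three
  properties:
  \begin{itemize}
  \item the point is discarded with probability $\bigO(a^{3/4})$, in
    which case we put $\tau=0$;
  \item the indicator $\zeta$ of starting in the core has expectation at
    least $c_1\sqrt a$;
  \item the duration $\tau=\bigO(|\log a|^2)$ has expectation at most
    $C_1$.
  \end{itemize}
  Put $s=(1-e^{-1})c_1\sqrt a/(2C_1)$. Then $s\tau\leq1$, so
  \[
  e^{s\tau-\zeta}\leq1+2s\tau-(1-e^{-1})\zeta ,
  \]
  and the right hand side has conditional expectation at most one. Let
  $T_j$ and $Z_j$ be the sums of $\tau$ and of $\zeta$ over the first $j$
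  rounds. It follows that $e^{sT_j-Z_j}$, set to zero once the point has
  been discarded, is a supermartingale.

  Stop at the first $j$ with $T_j\geq N/2$. This takes at most $N$
  rounds, so the point is discarded before then with probability
  $\bigO(Na^{3/4})$. By optional stopping and Markov's inequality, it
  survives with $Z_j\leq sN/4$ with probability at most $e^{-sN/4}$. In
  the remaining case there are more than $sN/4$ visits to a core within
  $N/2+\bigO(|\log a|^2)\leq N$ steps. At each visit $m_k=\bigO(a)$. By
  Lemma~\ref{lem:descent} each visit reduces $E_k$ by a fixed factor, and
  no step increases it.
\end{proof}

Thus $\bigO(\sqrt\kappa\log(1/\varepsilon))$ steps give
$E_N\leq\varepsilon E_0$, for $\varepsilon\leq1/2$, outside a set of
angles of measure $\bigO(\varepsilon+\kappa^{-1/4}\log(1/\varepsilon))$.
The iteration uses no information about the spectrum.

\subsection{The asymptotic rate}

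One may hope that the term $N\kappa^{-3/4}$ can be dropped. The next
theorem shows that it cannot, whatever $\gamma$ is. The idea of letting a
critical orbit linger near a repelling fixed point is familiar from
interval dynamics, see~\cite{hk}.

\begin{theorem}
  \label{thm:windows}
  Fix $\gamma\in(0,1)$, $t\in[0,\frac{1-\gamma}{2}]$ and $\eta>0$, and
  consider~\eqref{eq:iter} with $A=\operatorname{diag}(a,1)$ and
  $\mu=ta$. There are two open sets of values $a$, both accumulating at
  $0$, on which $\varrho=\lim_kE_k^{1/(2k)}$ exists and has the same value
  for almost every $r^0\in\RR^2$. On the first and the second set,
  respectively,
  \[
  \varrho\geq\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^{1+\eta}
  \qquad\text{and}\qquad
  \varrho\leq1-\frac{c}{\log\kappa}.
  \]
\end{theorem}
\begin{proof}
  Here $V=0$ and $x^+=|R(x)|$ with
  $R(x)=x(b_1x^2-b_2)/(b_3x^2+b_4)$. The four critical points of this
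  rational map of degree three solve
  \[
  b_1b_3x^4+(3b_1b_4+b_2b_3)x^2-b_2b_4=0 .
  \]
  Two of them are real, $\pm x_c$ with $x_c\asymp\sqrt a$, and two are
  imaginary. The critical value is $X=|R(x_c)|\asymp a^{-1/2}$.

  \emph{Cycles through the critical point.} The map $|R|$ has inverse
  branches $\sigma_1\colon[0,X]\to[x_c,x_0]$ and
  $\sigma_2\colon[0,\infty)\to[x_0,\infty)$, which depend continuously on
  $a$. We have $\sigma_2(x)\geq(b_3/b_1)x$. For small $a$, $\sigma_1$ maps
  $[0,x_0]$ into a subinterval bounded away from $0$. By~\eqref{eq:expand}
  it is a contraction there in the angle, uniformly in $a$. At its fixed
  point we have $1-h=-(1-ha)$, so $1-ha=(1-a)/(1+a)$.

  Fix an arbitrarily small $a_1$ and choose $n=\bigO(|\log a_1|)$ such
  that $\sigma_2^n(0)>X$ at $a=a_1$. As $a\to0$, $\sigma_2^n(x_0)$ stays
  bounded, so $\sigma_2^n(x_0)<X$ at some $a_2\in(0,a_1)$. For every
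  $j\geq0$ the intermediate value theorem gives $a\in(a_2,a_1)$ with
  $X=\sigma_2^n\sigma_1^j(x_c)$. Then $x_c$ lies on a superattracting
  cycle of $|R|$ of length $n+j+1$.

  For an orbit attracted to this cycle, $\varrho$ is the geometric mean
  over the cycle of the factors
  $1-ha\in[\frac{1-\gamma}{1+\gamma},1)$. The factor at $x_c$ is at most
  $1-c$, so $j=0$ gives the second bound. As $j\to\infty$, the difference
  between $\log\varrho$ and $\log\frac{1-a}{1+a}$ tends to zero, uniformly
  for $a\in[a_2,a_1]$. So a large $j$ gives the first bound with strict
  inequality. For nearby $a$ the cycle persists, attracts $x_c$ and
  satisfies the same bounds.

  \emph{Almost every orbit is attracted.} The map $R_0$ sends the upper
  half plane to itself and has the attracting fixed point $i$. So its
  critical point in that half plane converges to $i$. For small $a$ it
  follows that the imaginary critical points of $R$ converge to the
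  attracting fixed points $\pm i$. Now all critical points of $R$ are
  attracted to cycles. By \cite[Theorems~8.6 and~19.1]{milnor}, such a map
  is uniformly expanding on its Julia set, and every other point
  converges to one of these cycles. A real point cannot converge to
  $\pm i$.

  It remains to see that the part $Y$ of the Julia set on the circle
  $\RR\cup\{\infty\}$ has length zero. By expansion, arbitrarily short
  intervals around any point of $Y$ are mapped with bounded distortion
  onto intervals of a fixed minimal length. If $Y$ had a density point,
  the closed invariant set $Y$ would thus contain an interval. By
  expansion again it would be the whole circle, which contradicts
  $x_c\notin Y$.
\end{proof}

\section{Spectra with two large eigenvalues}
\label{sec:two}

By Theorem~\ref{thm:acc}, the slow cycles just constructed become visible
only after a long accelerated phase. We now show that a second large
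eigenvalue can remove that phase. Throughout this section
\[
\gamma=\tfrac12,\qquad \lambda_1=0.81866,\qquad \lambda_2=1 .
\]

\subsection{An attracting cycle}

Consider the limit case $A=\operatorname{diag}(0,\lambda_1,\lambda_2)$ and
$\mu=0$. For $r=(r_0,r_1,r_2)$ put $p_i=r_i^2/r_0^2$. One step is
\begin{equation}
  \label{eq:three}
  h=\frac{1+p_1+p_2}{2(\lambda_1p_1+\lambda_2p_2)},\qquad
  p_i^+=(1-h\lambda_i)^2p_i,\quad i=1,2 .
\end{equation}
Let $G$ be this map in the coordinates $\xi_i=\log p_i$. Its Jacobian is
$\id+vw^T$, where $w=-\nabla\log h$, that is,
\[
w_i=\frac{\lambda_ip_i}{\lambda_1p_1+\lambda_2p_2}-\frac{p_i}{1+p_1+p_2},
\qquad v_i=\frac{2h\lambda_i}{1-h\lambda_i}.
\]
Table~\ref{tab:orbit} lists four steps from a particular point $\xi^0$.
All its entries are rounded values of rational numbers which are
determined by the first row.

\begin{table}[ht]
  \centering\small
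  \begin{tabular}{@{}clll@{}}
    \toprule
    $k$ & $p_1$ & $p_2$ & $h$\\
    \midrule
    0 & 0.00402327014 & 0.00605488938 & 54.02308107\\
    1 & 7.517614537 & 17.02300135 & 0.5509817130\\
    2 & 2.265266097 & 3.432133648 & 0.6334297072\\
    3 & 0.5250457361 & 0.4611887703 & 1.114581300\\
    4 & 0.004023270142 & 0.006054889378 & \\
    \bottomrule
  \end{tabular}

  \medskip
  \begin{tabular}{@{}crrrr@{}}
    \toprule
    $k$ & $w_1$ & $w_2$ & $v_1$ & $v_2$\\
    \midrule
    0 & $0.348337$ & $0.641686$ & $-2.046268$ & $-2.037719$\\
    1 & $-0.028806$ & $0.067959$ & $1.643430$ & $2.454162$\\
    2 & $0.012558$ & $0.136754$ & $2.154235$ & $3.455980$\\
    3 & $0.218063$ & $0.285402$ & $20.8475$ & $-19.4549$\\
    \bottomrule
  \end{tabular}
  \caption{The points $\xi^k=G^k(\xi^0)$ and the Jacobians of $G$ there.
    The values of $p_1$ and $p_2$ for $k=0$ are exact.}
  \label{tab:orbit}
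\end{table}

At $k=3$ the value $1/h$ lies between $\lambda_1$ and $\lambda_2$, so both
large components are damped but neither is removed. Their remainder limits
the following step to about $54$. To show that this pattern is stable we
use the norm
\[
\norm[*]{e}=\max\{\norm[\infty]{e},\ 16|\ell(e)|\},\qquad
\ell(e)=e_1+1.36e_2 ,
\]
which satisfies $\norm[\infty]{e}\leq\norm[*]{e}\leq38\norm[\infty]{e}$.

\begin{lemma}
  \label{lem:cycle}
  Let $\rho=2\cdot10^{-6}$ and $U=\{\xi:\norm[*]{\xi-\xi^0}<\rho\}$. Then
  $G^4$ is a contraction on $\overline U$, and
  $\norm[*]{G^4(\xi)-\xi^0}\leq0.92\rho$ for $\xi\in\overline U$.
\end{lemma}
\begin{proof}
  Table~\ref{tab:orbit} shows that
  $\norm[\infty]{G^4(\xi^0)-\xi^0}\leq10^{-8}$. Multiplying the four
  Jacobians, we find that each entry of $DG^4(\xi^0)$ is within $10^{-3}$
  of the corresponding entry of
  \[
  M=\begin{pmatrix}-7.664&-10.419\\5.864&7.970\end{pmatrix}.
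  \]
  We have
  \begin{align*}
    Me&=\ell(e)\,(-7.664,\ 5.864)^T+e_2\,(0.00404,\ -0.00504)^T,\\
    \ell(Me)&=0.31104\,\ell(e)-0.0028144\,e_2 .
  \end{align*}
  For $\norm[*]{e}\leq1$ this gives $\norm[\infty]{Me}\leq0.485$ and
  $16|\ell(Me)|\leq0.358$. The rounding of $M$ adds at most $0.002$ and
  $0.076$, respectively. Hence $\norm[*]{DG^4(\xi^0)}\leq1/2$.

  Next we bound the second derivatives in the maximum norm. The function
  $\log h$ is a difference of two logarithms of sums of exponentials,
  whose Hessians are covariance matrices. So its first and second
  derivatives have norm at most $2$. Also
  $dv_i/d\log h=v_i(1+v_i/2)$. Therefore
  \[
  \norm{DG}\leq1+\norm[\infty]{v}\norm[1]{w},\qquad
  \norm{D^2G}\leq
  \norm[\infty]{v}\bigl(1+\tfrac12\norm[\infty]{v}\bigr)\norm[1]{w}^2
  +2\norm[\infty]{v}.
  \]
  Within distance $10^{-4}$ of $\xi^k$, both $\log h$ and $\norm[1]{w}$
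  change by at most $2\cdot10^{-4}$. This yields the following upper
  bounds on these neighborhoods.
  \[
  \begin{array}{c|cccc}
    k&0&1&2&3\\ \hline
    \norm[1]{w}&1&0.1&0.15&0.51\\
    \norm[\infty]{v}&2.05&2.46&3.46&21\\
    \norm{DG}&3.05&1.25&1.52&11.8\\
    \norm{D^2G}&8.3&5&7.2&105
  \end{array}
  \]
  Denote the last two rows by $L_k$ and $Q_k$. Since $L_0L_1L_2<6$, the
  sets $G^k(\overline U)$, $k\leq3$, lie in these neighborhoods. By the
  chain rule, on $\overline U$,
  \[
  \norm{D^2G^4}\leq\sum_{k=0}^3Q_k\prod_{j<k}L_j^2\prod_{j>k}L_j
  \leq187+835+1235+3527<6000 .
  \]
  It follows that $\norm[*]{DG^4}\leq\frac12+38\cdot6000\rho<1$ on
  $\overline U$, and that
  \[
  \norm[*]{G^4(\xi)-\xi^0}\leq38\cdot10^{-8}+\tfrac12\rho
  +38\cdot3000\rho^2\leq0.92\rho . \qedhere
  \]
\end{proof}

\subsection{Stability of the slow rate}

For an orthogonal decomposition $H=H_0\oplus H_1\oplus H_2$ and
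$r=r_0+r_1+r_2$, let $\xi(r)\in\RR^2$ have the entries
$\log(\norm{r_i}^2/\norm{r_0}^2)$, $i=1,2$. We allow errors both in the
step size and in the update:
\begin{equation}
  \label{eq:pert}
  r^{k+1}=(\id-h_kA)r^k+e^k,\qquad |2m_kh_k-1|\leq\delta,\qquad
  \norm{e^k}\leq\eta\norm{r^k}.
\end{equation}

\begin{theorem}
  \label{thm:trap}
  There is an absolute constant $\delta>0$ with the following property.
  Let $H_0,H_1,H_2$ be invariant under $A$, with
  \[
  a\leq A|_{H_0}\leq\Lambda a\leq\delta,\qquad
  \norm{A|_{H_i}-\lambda_i\id}\leq\delta\quad(i=1,2).
  \]
  Let $0\leq\eta\leq\delta$. Then every sequence which
  satisfies~\eqref{eq:pert} and $\xi(r^0)\in U$ has $h_k\leq55$ and
  \[
  E_k\geq\frac{1}{2\Lambda}
  \Bigl(1-\frac{55\Lambda}{\kappa}-6\eta\Bigr)^{2k}E_0
  \qquad\text{for all }k .
  \]
\end{theorem}
\begin{proof}
  Suppose that $\xi(r^k)$ is within $10^{-4}$ of one of
  $\xi^0,\dots,\xi^3$. Then the three components of $r^k$ have comparable
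  norms, and $h_k$ differs by $\bigO(\delta)$ from the value $h$
  in~\eqref{eq:three}. With $\lambda_0=0$ we get
  \[
  \norm{r_i^{k+1}}=\bigl(|1-h\lambda_i|+\bigO(\delta)\bigr)\norm{r_i^k},
  \qquad i=0,1,2 .
  \]
  The factors $|1-h\lambda_i|$ are bounded away from zero, so
  $\xi(r^{k+1})=G(\xi(r^k))+\bigO(\delta)$. All constants here are
  absolute. For small $\delta$, Lemma~\ref{lem:cycle} and induction show
  that the sequence stays in these neighborhoods and that
  $\xi(r^{4j})\in U$ for all $j$.

  By Table~\ref{tab:orbit} we now have $h_k\leq55$ and
  $\norm{r^k}\leq6\norm{r_0^k}$. Hence
  \begin{equation}
    \label{eq:low}
    \norm{r_0^{k+1}}\geq(1-55\Lambda a-6\eta)\norm{r_0^k}.
  \end{equation}
  The claim follows from $E_k\geq\norm{r_0^k}^2/(\Lambda a)$ and
  $E_0\leq2\norm{r_0^0}^2/a$.
\end{proof}

The theorem covers~\eqref{eq:iter} for all $\gamma$ close to $1/2$ and all
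small $\mu$. In particular, on
$A=\operatorname{diag}(1/\kappa,0.81866,1)$, Polyak's method needs
$\Omega(\kappa\log(1/\varepsilon))$ steps from an open set of starting
points. Relative errors of a small fixed size in the step sizes do not
change this, however they are chosen.

\begin{remark}[Random starting points]
  In high dimension the slow set can carry almost all of the Gaussian
  measure. Let $\dim H_0=n$ and $\dim H_i=\lceil p_in\rceil$, with $p_i$
  from the first row of Table~\ref{tab:orbit}, and let $r^0$ be a standard
  Gaussian vector. By the concentration of $\chi^2$ variables,
  $\xi(r^0)\in U$ with probability at least $1-Ce^{-cn}$, where $c$ and
  $C$ are absolute constants. Thus the dimension that is needed does not
  grow with $\kappa$.
\end{remark}

\section{Consequences for the projection proximal-point algorithm}
\label{sec:full}

The algorithm of~\cite{lorenz} leaves the inner loop as soon as
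\begin{equation}
  \label{eq:stop}
  \norm{\epsilon^k}\leq\sigma\max\{\norm{v^k},\ \mu\norm{y^k-u}\},\qquad
  v^k=-\mu(y^k-u)-\epsilon^k .
\end{equation}
Here $\sigma\in[0,1)$, and $-\epsilon^k$ is the subgradient of least norm
of the objective in~\eqref{eq:sub} at $y^k$. In the situation of
Lemma~\ref{lem:gcg} we have $\epsilon^k=-r^k$. For $\norm{K}\leq1$, damped
soft-thresholding contracts with the factor $1/(1+\mu)$. The conditional
gradient method can gain a square root over such a rate, and it can also
fail to do so in a stable way.

\begin{corollary}
  \begin{enumerate}
  \item In the situation of Lemma~\ref{lem:gcg}, suppose that $A/\norm{A}$
    and $\mu/\norm{A}$ satisfy~\eqref{eq:ass} with $\gamma=1/2$. Let the
    direction of $A(y^0-\bar y)$ be distributed as in
    Theorem~\ref{thm:acc}, and let $\varepsilon\leq1/2$. Then
    $\bigO(\sqrt\kappa\log(1/\varepsilon))$ steps of~\eqref{eq:gcg} reduce
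    the objective error by the factor $\varepsilon$, with probability
    $1-\bigO(\varepsilon+\kappa^{-1/4}\log(1/\varepsilon))$. The constants
    depend only on $\Lambda$.
  \item For every $\alpha>0$ and every small $\mu>0$ there is a nonempty
    open set of data $K\in\RR^{3\times3}$ and $g,u\in\RR^3$, with $K$
    invertible and $\norm{K}<1$, for which the following holds. For every
    $\sigma\in[0,1)$, the iteration~\eqref{eq:gcg} started at $y^0=u$
    needs at least $(1-\sigma)/(500\mu)$ steps to reach~\eqref{eq:stop}.
  \end{enumerate}
\end{corollary}
\begin{proof}
  The first claim combines Lemma~\ref{lem:gcg} and Theorem~\ref{thm:acc}.

  For the second, take
  $K^*K=\operatorname{diag}(\mu,\lambda_1-\mu,1-\mu)$ and
  $\bar y=(1,1,1)^T$. Let $u=\bar y+A^{-1}r^0$ with a short vector $r^0$
  such that $\xi(r^0)\in U$, and choose $g$ so that $\bar y$ satisfies the
  optimality condition of~\eqref{eq:sub}. The neighborhood in
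  Lemma~\ref{lem:gcg} depends here only on $K$, $\mu$ and $\bar y$, so the
  lemma applies.

  Near the cycle we have $m_k\geq1/110$. For small $\mu$ the bound $1/\mu$
  on the step is thus inactive and $2m_kh_k=1+\bigO(\mu)$. So the
  induction in the proof of Theorem~\ref{thm:trap} applies with $\eta=0$
  and $\Lambda=1$. All this remains true for nearby data, with
  $a\leq3\mu$.

  Since $\norm{r_0^k}$ decreases, we have
  $\norm{y^k-u}\leq330k\norm{r_0^0}$, while~\eqref{eq:low} gives
  $\norm{r^k}\geq(1-165\mu k)\norm{r_0^0}$. Condition~\eqref{eq:stop}
  implies $(1-\sigma)\norm{r^k}\leq\mu\norm{y^k-u}$. Together these give
  $1-\sigma\leq495\mu k$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

On the sign pattern of a nondegenerate solution, the conditional gradient
inner loop is, up to a shift, the same dynamical system as Polyak's method
on a quadratic. With one large eigenvalue above a cluster of bounded
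ratio, this system reaches the order $\sqrt\kappa$ from most starting
directions, over a long but finite range of accuracies. Acceleration for
almost all starting points is nevertheless false in general. It fails
asymptotically for every $\gamma\in(0,1)$, and near $\gamma=1/2$ it fails
from the first step on and in a way that is stable under errors.

Several questions remain. We do not know whether the range
$N\ll\kappa^{3/4}$ in Theorem~\ref{thm:acc} is the largest possible, nor
whether Theorem~\ref{thm:trap} has an analogue for every $\gamma$. The set
$U$ and the tolerance $\delta$ that we verify are very small, and we have
not tried to enlarge them. Our results are therefore compatible with
acceleration for most spectra with several large eigenvalues. They show
that a proof of this would have to exclude an open set of spectra.

\end{document}
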